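# A SHORT PROOF OF THE SHORT RECURRENCE FOR MULTIPRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bridson and Greif showed that the multipreconditioned conjugate gradient method has a short recurrence when its two symmetric positive definite preconditioners add up to the coefficient matrix. We derive this theorem from two one-line identities and a dimension count. Once the Gram–Schmidt and Galerkin properties of the method are in place, no lemma, induction, auxiliary Krylov space, or information on the step lengths is needed. As in the original theorem, arithmetic is exact and the iteration is assumed not to have broken down. The coefficient matrix is symmetric positive definite, but the preconditioners need only be symmetric and nonsingular. Again in the absence of breakdown, the same count proves the short recurrence for two exact subdomain solves, which Bridson and Greif observed numerically.

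**Key words.** conjugate gradients, multiple preconditioners, short recurrences, matrix splittings, domain decomposition

**AMS subject classification.** 65F10

## 1. Introduction.

The conjugate gradient (CG) method [6] for a symmetric positive definite (SPD) system $Ax=b$ owes much of its success to the fact that a new search direction has to be conjugated against only one earlier direction. The multipreconditioned conjugate gradient method (MPCG) of Bridson and Greif [2] adds a block of directions at every step, one for each preconditioner, and in general it loses this property. Their main theorem [2, Theorem 3.3] identifies an exception: if $A=B+C$ and the SPD matrices $B$ and $C$ are the preconditioners, then conjugation against the latest block suffices.

Our purpose is to give a simpler proof of that theorem. The idea is to view the iterates themselves as basis vectors of the search space. The action of $B^{-1}A$ can be written down at once on the iterates and on the directions supplied by $C$, and a count shows that there are no other directions to consider.

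The proof in [2] is the only one for MPCG of which we are aware. It establishes a two-sided orthogonality relation for the residuals, shows that certain $2\times2$ matrices are diagonal, and then runs an induction in which those matrices are annihilated by step-length vectors having no zero entry. We retain one ingredient of it, the identity
$$B^{-1}AC^{-1}=B^{-1}+C^{-1}.\tag{1.1}$$

The closest later work concerns multipreconditioned GMRES. Greif, Rees, and Szyld observed that its search space simplifies when $A$ is the sum of two preconditioners [5] and when there are two subdomain solves [4]. Bakhos et al. [1] proved that for shift-and-invert preconditioners the space is a sum of ordinary Krylov spaces. The principle that identities such as (1.1) limit the growth of the search space comes from these papers.

Also related are the extended Krylov spaces of Druskin and Knizhnerman [3], whose orthogonal bases obey short recurrences in the symmetric case [7, 9]; see [8, Theorem 2.5] for a recent proof. There, as in CG, one moves a symmetric operator across an inner product and uses a nesting of subspaces. We finish in the same classical way, and our contribution is the direct derivation of the nesting. No result from the cited papers is assumed.

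Section 2 recalls the algorithm and verifies its elementary properties. Section 3 contains the proof and compares it with the alternatives. Section 4 applies the count to further examples, and section 5 concludes.

We work in exact real arithmetic, and $A$ is always SPD. We take $x_0=0$ and $r_0=b$; for another initial guess, replace $b$ by $r_0$ and $x_j$ by $x_j-x_0$. The preconditioners $M_1,\dots,M_k$ are fixed, and we write $N_s=M_s^{-1}$.

## 2. The MPCG iteration.

### 2.1. The algorithm.

Step $j=1,2,\dots$ of MPCG computes
$$
\begin{aligned}
Z_j&=[N_1r_{j-1}\,|\,\dots\,|\,N_kr_{j-1}],\\
P_j&=Z_j-\sum_{l=1}^{j-1}P_l(P_l^TAP_l)^{-1}P_l^TAZ_j,\\
\alpha_j&=(P_j^TAP_j)^{-1}P_j^Tr_{j-1},\\
x_j&=x_{j-1}+P_j\alpha_j,\qquad r_j=r_{j-1}-AP_j\alpha_j.
\end{aligned}\tag{2.1}
$$
The step *breaks down* if $P_j^TAP_j$ is singular. Thus $P_{i+1}$ is defined exactly when the first $i$ steps do not break down. This assumption is implicit in [2, Theorem 3.3], and we make it too.

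### 2.2. Orthogonality properties.

Let $\mathcal V_j$ be the span of the columns of $Z_1,\dots,Z_j$, with $\mathcal V_0=\{0\}$. The second line of (2.1) is block Gram–Schmidt in the $A$-inner product. Hence the columns of $P_1,\dots,P_j$ also span $\mathcal V_j$, and $P_l^TAP_j=0$ for $l\ne j$.

The choice of $\alpha_l$ gives $P_l^Tr_l=0$, and by conjugacy the later updates of the residual preserve orthogonality to $P_l$. Therefore, for $j\le i$,
$$x_j\in\mathcal V_j,\qquad r_j=r_0-Ax_j,\qquad r_j\perp\mathcal V_j.\tag{2.2}$$
Moreover, the $A$-Gram matrix of $[P_1|\dots|P_i]$ is block diagonal with nonsingular blocks. So $\dim\mathcal V_i=ki$, that is,
$$\text{the columns of }Z_1,\dots,Z_i\text{ are linearly independent.}\tag{2.3}$$
These facts hold for any matrices $N_s$, and they are all that we need to know about the iteration.

## 3. The recurrence relation.

### 3.1. The theorem and its proof.

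The following statement contains [2, Theorem 3.3], in which $B$ and $C$ are SPD.

THEOREM 3.1. *Let the SPD matrix $A$ be split as $A=B+C$, with $B$ and $C$ symmetric and nonsingular. If the first $i\ge1$ steps of MPCG with preconditioners $B$ and $C$ do not break down, then $P_j^TAZ_{i+1}=0$ for all $j<i$. Consequently,*
$$P_{i+1}=Z_{i+1}-P_i(P_i^TAP_i)^{-1}P_i^TAZ_{i+1}.\tag{3.1}$$

*Proof.* Put $S=B^{-1}A$, and denote the columns of $Z_j$ by $z_j=B^{-1}r_{j-1}$ and $w_j=C^{-1}r_{j-1}$. For $1\le j<i$,
$$
\begin{aligned}
Sx_j&=B^{-1}(r_0-r_j)=z_1-z_{j+1},\\
Sw_j&=B^{-1}(B+C)C^{-1}r_{j-1}=w_j+z_j.
\end{aligned}\tag{3.2}
$$
The $2(i-1)$ vectors on the right lie in $\mathcal V_i$. They are linearly independent by (2.3), since each $w_j$ occurs in just one of them, and each $z_{j+1}$ occurs in just one of those that remain. The left-hand sides show that they also lie in $S\mathcal V_{i-1}$, whose dimension is at most $2(i-1)$. Hence they span that space, and
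$$S\mathcal V_{i-1}\subseteq\mathcal V_i.$$
Since $r_i\perp\mathcal V_i$, for $j<i$ we obtain
$$P_j^TAz_{i+1}=P_j^TAB^{-1}r_i=(SP_j)^Tr_i=0.$$
Exchanging the roles of $B$ and $C$ gives $P_j^TAw_{i+1}=0$. ∎

### 3.2. Comparison with other arguments.

Both this proof and that of [2] begin with the general facts about Gram–Schmidt and Galerkin orthogonality. From there, (3.2) and the count replace the two-sided orthogonality [2, (3.3)], the null-vector relation [2, (3.4)], the diagonality lemma [2, Lemma 3.2], the induction on $j$, and the discussion of the entries of $\alpha_j$.

The last of these is a delicate point. In [2] the entries of $\alpha_j$ are taken to be nonzero because those of $P_j^Tr_{j-1}$ are positive. That inference needs further justification, since $P_j^TAP_j$ need not be diagonal. For instance, $A=M_1=I$, $M_2=\operatorname{diag}(1,2)$, and $b=(1,1)^T$ give $P_1^Tr_0=(2,3/2)^T$ but $\alpha_1=(1,0)^T$.

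When $A=B+C$ the assertion is nevertheless true for $j<i$, which is the range needed, and it is a by-product of our proof. The vectors $x_1,\dots,x_j,w_1,\dots,w_j$ are independent, because their images in (3.2) are. If the first entry of $\alpha_j$ vanished, all $2j$ of them would lie in $\mathcal V_{j-1}+\operatorname{span}\{w_j\}$, which has dimension $2j-1$. The second entry is treated symmetrically.

A different proof can be assembled from the ideas in [1, 3, 5]. One introduces $H=B^{-1}C$ and the extended Krylov spaces
$$\mathcal K_j=\operatorname{span}\{H^lB^{-1}b:\ -j\le l<j\}.$$
One then checks that $B^{-1}A=I+H$ and $C^{-1}A=I+H^{-1}$ map $\mathcal K_j$ into $\mathcal K_{j+1}$, proves by induction that $\mathcal V_j\subseteq\mathcal K_j$, and compares dimensions to get equality. The proof of Theorem 3.1 keeps only the comparison of dimensions. The auxiliary spaces, the matrix powers, and the induction are unnecessary, because the relation $Ax_j=r_0-r_j$ already supplies the required vectors.

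## 4. Further examples.

This section is not needed for Theorem 3.1. It shows that the count applies beyond splittings. Since (2.1) involves only the matrices $N_s$, we now allow them to be singular.

### 4.1. A sufficient condition.

The iterates can stand in for one column of each block $Z_j$. It is therefore enough to control the action of $N_sA$ on the other columns.

PROPOSITION 4.1. *Let $N_1,\dots,N_k$ be symmetric. Suppose that for each $s$, at most one index $t$ fails to satisfy*
$$N_sAN_t\in\operatorname{span}\{N_1,\dots,N_k\}.\tag{4.1}$$
*If the first $i\ge 1$ steps of MPCG do not break down, then (3.1) holds.*

*Proof.* Fix $s$, put $S=N_sA$, and choose $\tau$ so that (4.1) holds for all $t\ne\tau$. Write $z_l^t=N_tr_{l-1}$. Then $\mathcal V_j=\mathcal U_j+\mathcal W_j$, where
$$\mathcal U_j=\operatorname{span}\{z_l^\tau:l\le j\},\qquad \mathcal W_j=\operatorname{span}\{z_l^t:l\le j,\ t\ne\tau\},$$
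and (4.1) gives $S\mathcal W_j\subseteq\mathcal V_j$.

For $1\le j<i$, split $x_j=u_j+y_j$ with $u_j\in\mathcal U_j$ and $y_j\in\mathcal W_j$. Then
$$Su_j=z_1^s-z_{j+1}^s-Sy_j\in-z_{j+1}^s+\mathcal V_j.$$
By (2.3), $z_{j+1}^s\notin\mathcal V_j$, so $Su_j\in\mathcal V_{j+1}\setminus\mathcal V_j$. Thus $Su_1,\dots,Su_{i-1}$ are independent vectors in $\mathcal V_i$. They span $S\mathcal U_{i-1}$, whose dimension is at most $i-1$. It follows that $S\mathcal V_{i-1}\subseteq\mathcal V_i$, and hence $P_j^TAz_{i+1}^s=(SP_j)^Tr_i=0$ for $j<i$. This holds for every $s$, which proves (3.1). ∎

For $k=1$ the condition on the products is vacuous, and we recover the recurrence of preconditioned CG.

### 4.2. Two subdomains.

Let $R_1$ and $R_2$ be restriction matrices of full row rank, and take the exact subdomain solves
$$N_s=R_s^T(R_sAR_s^T)^{-1}R_s,\qquad s=1,2.$$
Then $N_sAN_s=N_s$, so for each $s$ only the other index can violate (4.1). Hence (3.1) holds until breakdown, whether or not the subdomains overlap. For disjoint subdomains this behavior was reported in [2, section 4.2] and left unproved there. See [4] for two subdomains in the GMRES setting.

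### 4.3. Shifted preconditioners.

Let $E$ be symmetric, and let $M_s=A+\sigma_sE$, $s=1,\dots,k$, be nonsingular, with distinct real shifts $\sigma_s$. From $\sigma_tM_s-\sigma_sM_t=(\sigma_t-\sigma_s)A$ we get
$$N_sAN_t=\frac{\sigma_tN_t-\sigma_sN_s}{\sigma_t-\sigma_s}\qquad(t\ne s),$$
a variant of the resolvent identity used in [1, Lemma 3.2]. Thus (3.1) holds until breakdown for any number of such preconditioners.

### 4.4. Breakdown.

Redundant directions may be discarded, as suggested in [2, section 3.3], by replacing the inverses of the matrices $P_j^TAP_j$ in (2.1) and (3.1) with Moore–Penrose inverses. The matrix $G=P_j^TAP_j$ has the same range as $P_j^T$, so $GG^+P_j^T=P_j^T$. Conjugacy and (2.2) therefore remain valid.

The proof of Proposition 4.1 used (2.3) only to obtain $z_{j+1}^s\notin\mathcal V_j$. If $N_s$ is SPD and $r_j\neq0$, this follows instead from $r_j\perp\mathcal V_j$ and $r_j^Tz_{j+1}^s=r_j^TN_sr_j>0$. If $r_j=0$ for some $j\le i$, then $Z_{i+1}=0$ and there is nothing to prove.

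So for SPD preconditioners satisfying the condition of Proposition 4.1, the modified iteration has the short recurrence at every step, with no assumption on ranks. By (1.1), this includes the SPD splitting $A=B+C$.

## 5. Conclusions.

The short recurrence of Bridson and Greif follows from (3.2): these identities exhibit enough independent vectors to span $B^{-1}A\mathcal V_{i-1}$, and all of them lie in $\mathcal V_i$. In the absence of breakdown, definiteness of the preconditioners plays no role, and the same count covers two exact subdomain solves and shifted preconditioners.

Our condition (4.1) is only a sufficient one. We have not explained the good performance of truncated MPCG with three ADI preconditioners reported in [2, section 4.1.2], where the recurrence is not short, and we have not considered the effect of rounding errors.
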